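# Inverse Reinforcement Learning for Unknown Low-Regret Demonstrators in Linear Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse linear bandit problem, an observer estimates the reward parameter from one run of a learning demonstrator. Existing guarantees require the demonstrator to run Phased Elimination and to disclose its eliminations. We remove both requirements. One convex program, with no tuning parameters, estimates the parameter from the unordered actions of any demonstrator whose regret is at most $R$ with probability $1-e^{-J}$, provided $J\gtrsim d\log T$. On action sets with smoothness exponent $\omega$, its error is of order $(R^3/(JT^2))^{\frac{\omega-1}{\omega+1}}$. If the demonstrator also keeps its squared gaps small, as LinUCB, linear Thompson Sampling and Phased Elimination do, the same estimator attains the rate $\tilde{\mathcal O}(T^{-\frac{\omega-1}{2\omega}})$ previously established for Phased Elimination. We prove lower bounds that match our general bound up to a constant independent of the dimension. We also show that the condition $J\gtrsim d\log T$ is necessary up to a constant factor.

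## 1 Introduction

Reward functions are hard to write by hand, and **Inverse Reinforcement Learning** (IRL) tries to infer them from behavior [Ng and Russell, 2000]. An optimal policy is usually compatible with many rewards. A demonstrator that is still learning can reveal more, because its exploration depends on how good the alternatives are.

Guo et al. [2022] made this precise for Multi-Armed Bandits, with separate estimators for Successive Arm Elimination and UCB. They also observed that explore-then-commit hides the rewards while having regret of order $T^{2/3}$. Petriconi et al. [2026] allow a family of randomized multi-armed demonstrators and recover their internal gap estimates from their sampling probabilities.

For Linear Stochastic Bandits, Guha et al. [preprint] study a Phased Elimination demonstrator. Their estimator receives the optimal reward and the active set of every phase, and their Theorem 1 states an error of $\mathcal O(\sqrt{d/T})$ under a quadratic smoothness condition. The derivation identifies $2^L$ with $T$, although phase $L$ has length of order $4^L$, and that rate is not attainable (Remark 1). The published version [Guha et al., 2024] gives $\mathcal O(T^{-\frac{\omega-1}{2\omega}})$, where $\omega=2$ is the quadratic case. We take this as the benchmark.

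Both versions invert the elimination rule, so they say nothing about other algorithms. We show that a regret guarantee alone is enough. Suppose a wrong parameter $\theta+u$ explains the actions well. Then the demonstrator has gathered little information in the direction $u$. It could therefore have acted in the same way under a parameter $\theta-\lambda u$ on the opposite side of $\theta$, and there its regret would have been large.

This argument builds on the change-of-measure method of Lai and Robbins [1985] and Kaufmann et al. [2016]. Lattimore and Szepesvári [2017] and Banerjee et al. [2022] used that method to show that low regret forces the expected design matrix to grow. The latter also obtain a high-probability bound under an extra assumption on the trajectory. An inverse estimator needs a statement about the realized trajectory in a data-dependent direction, and we prove one from the regret guarantee alone.

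**Contributions.** Section 2 sets up the problem. Section 3 characterizes, up to constants, the action sequences that low-regret demonstrators can produce. Section 4 gives the estimator and its error bound (Theorem 1). Section 5 proves that the bound is minimax optimal (Theorem 2) and that its confidence requirement has the right order (Theorem 3). Section 6 treats three standard demonstrators.

For Phased Elimination itself we recover the published exponent from weaker observations, and we do not improve that exponent. The gain is a theorem for all demonstrators, with matching lower bounds. For $\omega=2$ and regret $\tilde{\mathcal O}(\sqrt T)$, the optimal error is $T^{-1/6}$ in general and $T^{-1/4}$ when squared gaps are also controlled, up to logarithms.

## 2 Preliminary

We fix notation in Section 2.1 and describe the bandit and the demonstrator in Sections 2.2 and 2.3. Section 2.4 states the inverse problem, and Section 2.5 states the geometric assumption.

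### 2.1 Technical Terminology

Throughout, $d\ge2$ and $T\ge3$. We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_V^2=v^\top Vv$. For an action sequence $A_1,\dots,A_T$, let $V_t=\sum_{i\le t}A_iA_i^\top$. The notation $\tilde{\mathcal O}$ hides factors polynomial in $d$ and $\log T$.

### 2.2 Linear Stochastic Bandits

The action set $\mathbb A$ is a compact, possibly finite, subset of the unit ball of $\mathbb R^d$. Under a parameter $w$, action $A_t$ yields the reward $\langle w,A_t\rangle+\eta_t$. We write $\mathbb P_w$ for the law of the interaction and

$$\Delta_w(a)=\max_{b\in\mathbb A}\langle w,b-a\rangle$$

for the suboptimality gap. The true parameter $\theta$ satisfies $\|\theta\|\le1$. We set $\mu^*=\max_{a\in\mathbb A}\langle\theta,a\rangle$ and $\Delta_t=\Delta_\theta(A_t)$.

**Assumption 1.** *The noise is i.i.d. and centered, with a positive density $f$ such that $f(x+c)f(x-c)\ge e^{-c^2}f(x)^2$ for all $x,c$.*

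Standard Gaussian noise satisfies this with equality. By Cauchy–Schwarz, the assumption also holds for a standard Gaussian plus any independent centered variable.

### 2.3 Reliable Demonstrators

A demonstrator is any algorithm, possibly randomized, that chooses each action from past actions and rewards. Fix an order $p\in[1,2]$ and define

$$\rho_t(w)=\Big(\frac1T\sum_{i\le t}\Delta_w(A_i)^p\Big)^{1/p}.$$

For $p=1$, the quantity $T\rho_T(w)$ is the usual pseudo-regret. For $p=2$, $\rho_T(w)$ is the root mean squared gap.

**Definition 1.** *A demonstrator is $(\varepsilon,J)$-reliable of order $p$ if*

$$\mathbb P_w(\rho_T(w)>\varepsilon)\le e^{-J}\qquad\text{for every }\|w\|\le2.$$

We mostly consider $J\ge8d\log(5T)$. Confidence of this order is inexpensive in linear bandits. The usual squared radius of LinUCB already contains a $d\log T$ term, as does a union bound over a $1/T$-net of actions.

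### 2.4 Inverse Reinforcement Learning for Linear Stochastic Bandits

The inverse learner knows $\mathbb A$ and, as in earlier work, $\mu^*$. It observes the actions of one run. It is not given the rewards, the algorithm, or any of $p,\varepsilon,J$. We measure its relative error, truncated at one:

$$\operatorname{err}(\hat\theta,\theta)=\min\{1,\ \|\hat\theta-\theta\|/\|\theta\|\}.$$

### 2.5 Action Set Details

Let $K$ be the convex hull of $\mathbb A$. Fix $r\in(0,1]$, $\omega>1$ and $\gamma\ge0$.

**Assumption 2.** *The origin is interior to $K$, and $\mu^*\ge r$. Some $a^*\in K$ with $\langle\theta,a^*\rangle=\mu^*$ satisfies*

$$a^*+z\in\big(1+\gamma+(\|z\|/r)^\omega\big)K\qquad\text{for all }z\perp\theta\text{ with }\|z\|\le r.$$

Thus moving a distance $\|z\|$ along the boundary from $a^*$ costs at most order $\gamma+\|z\|^\omega$ in reward. For $\omega=2$, this is the property used in Lemma 6 of Guha et al. [preprint]. The condition is one-sided, so it allows flat faces, multiple optimal arms, and corners near $a^*$.

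The term $\gamma$ accounts for discretization. If $\mathbb A$ is a $\gamma_0$-net of a set $S$ that contains the centered ball of radius $r_0>\gamma_0$, then comparing support functions gives $K\supseteq(1-\gamma_0/r_0)S$.

## 3 Properties of Reliable Demonstrators

A demonstrator cannot rule out a parameter $w$ while $\|w-\theta\|_{V_t}$ is small. Until then, it must keep its regret under $w$ small as well.

**Definition 2.** *An action sequence is $\varepsilon$-safe for $\theta$ against $w$ if, for every $t\le T$,*

$$\|w-\theta\|_{V_t}^2\le J/4\quad\Longrightarrow\quad\rho_t(w)\le\varepsilon.$$

*It is $\varepsilon$-safe for $\theta$ if this holds against every $w$ with $\|w\|\le2$.*

Safety is a deterministic property of the sequence. Reliable demonstrators have it with high probability.

**Lemma 1.** ***Reliable Demonstrations Are Safe.*** *Suppose Assumption 1 holds and $J\ge8d\log(5T)$. With $\mathbb P_\theta$-probability at least $1-e^{-J/8}$, an $(\varepsilon,J)$-reliable demonstrator produces a sequence that is $(\varepsilon+2/T)$-safe for $\theta$.*

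There is also a converse. The *slowed version* of a sequence repeats each action 144 times and is truncated at length $T$.

**Lemma 2.** ***Safe Sequences Can Be Demonstrated.*** *Let the noise be standard Gaussian and $J\ge8d\log(5T)$. Fix an action sequence and a finite subset $\Theta_0$ of the unit ball. There is a demonstrator with the following properties, where $C_1\ge1$ is an absolute constant.*

1. *Under each $\theta\in\Theta_0$, it plays the slowed sequence with probability at least $1-e^{-J}$.*
2. *If $\|w\|\le2$ and the sequence is $\varepsilon$-safe for every $\theta\in\Theta_0$ against $w$, then*
$$\mathbb P_w\Big(\rho_T(w)>C_1\big(\varepsilon+\sqrt{dJ\log T/T}\big)\Big)\le e^{-J}.$$

Neither lemma uses Assumption 2. On any action set, they reduce the inverse problem to the question of which parameters share a safe sequence.

## 4 The Inverse Estimator

Under the true parameter, no arm earns more than $\mu^*$, and most played arms earn nearly $\mu^*$. We impose the first fact as a constraint and fit the second by least squares.

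**Definition 3.** *The inverse estimator is any solution of*

$$\hat\theta\in\arg\min_{w\in\mathbb R^d}\ \sum_{t=1}^T\big(\mu^*-\langle w,A_t\rangle\big)^2\quad\text{subject to}\quad\langle w,a\rangle\le\mu^*\ \text{ for all }a\in\mathbb A.$$

Minimizing optimality residuals is a standard idea in inverse optimization [Keshavarz et al., 2011]. Our contribution is its analysis for a learning demonstrator.

The feasible set is compact under Assumption 2, so a solution exists. For finite $\mathbb A$, this is a convex quadratic program with $d$ variables and $|\mathbb A|$ constraints. Replacing $\mu^*$ by another positive number only rescales the solution, so the direction of $\theta$ can be estimated without knowing $\mu^*$.

For the analysis, put

$$u=\frac{\hat\theta-\theta}{\max\{1,\|\hat\theta-\theta\|\}},\qquad s=\|u\|,\qquad D=-\langle u,a^*\rangle.$$

The point $\theta+u$ is feasible by convexity, so $D\ge0$. We first show that the error is small on the played actions.

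**Lemma 3.** ***Error on the Demonstration.*** *For every action sequence and every $p\in[1,2]$,*

$$\|u\|_{V_T}^2\le s^{2-p}\sum_{t=1}^T\Delta_t^p.$$

Safety transfers this bound to $a^*$, even if nothing near $a^*$ was ever played.

**Lemma 4.** ***Error at the Optimum.*** *If $\sqrt{J/T}\le\varepsilon\le1$ and the sequence is $2\varepsilon$-safe for $\theta$, then*

$$D\le10\sqrt{T\varepsilon^{p+2}/J}\;s^{1-p/2}.$$

Finally, a feasible parameter that tilts away from $\theta$ must lower the reward of $a^*$. Otherwise a nearby point of $K$ would earn more than $\mu^*$.

**Lemma 5.** ***Error in the Parameter.*** *Under Assumption 2, $s\le5r^{-2}(D+\gamma)^{1-1/\omega}$.*

Solving the last two inequalities for $s$ gives the main result. Define

$$\alpha=\frac{\omega-1}{2+p(\omega-1)}.$$

**Theorem 1.** ***Accuracy for Every Reliable Demonstrator.*** *Suppose Assumptions 1 and 2 hold, $J\ge8d\log(5T)$, and $\sqrt{J/T}\le\varepsilon\le1$. For every $(\varepsilon,J)$-reliable demonstrator of order $p\in[1,2]$, with probability at least $1-e^{-J/8}$,*

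$$\operatorname{err}(\hat\theta,\theta)\le\frac{10^4}{r^5}\left[\Big(\frac{T\varepsilon^{p+2}}{J}\Big)^{\alpha}+\gamma^{1-1/\omega}\right].$$

The estimator uses none of $p,\varepsilon,J,r,\omega,\gamma$. For $p=1$ and regret bound $R=T\varepsilon$, the first term is $(R^3/(JT^2))^{\frac{\omega-1}{\omega+1}}$. For $p=2$ and $\varepsilon=\tilde{\mathcal O}(T^{-1/2})$, it is $\tilde{\mathcal O}(T^{-\frac{\omega-1}{2\omega}})$. A mesh of order $T^{-1/2}$ suffices for these rates, whereas Guha et al. [preprint] assume order $1/T$.

## 5 Information-Theoretic Lower Bounds

In this section the noise is standard Gaussian, and estimators may be randomized and may use the order of the actions. We first show that both terms of Theorem 1 are necessary.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $p\in[1,2]$, $\omega>1$, $\gamma\ge0$, $J\ge8d\log(5T)$ and $C\sqrt{dJ\log T/T}\le\varepsilon\le1$. There exist an action set, an $(\varepsilon,J)$-reliable demonstrator of order $p$, and two parameters $\theta_\pm$ with the same $\mu^*$, both satisfying Assumption 2 with $r=1/6$, such that every inverse estimator $\tilde\theta$ has*

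$$\max_{\theta\in\{\theta_+,\theta_-\}}\mathbb P_\theta\left(\operatorname{err}(\tilde\theta,\theta)\ge c\min\Big\{1,\ \Big(\frac{T\varepsilon^{p+2}}J\Big)^\alpha+\gamma^{1-1/\omega}\Big\}\right)\ge\frac13.$$

*This holds even if the estimator knows the demonstrator's algorithm.*

For fixed $r\le1/6$, Theorems 1 and 2 determine the minimax error over instances and demonstrators up to a constant, throughout this range of $\varepsilon$. The hard action set depends on $T$, and a particular action set may allow a faster rate.

For $p=1$, $\gamma=0$ and fixed $\omega$, uniformly consistent estimation in this range is possible exactly when $R=o(J^{1/3}T^{2/3})$. The explore-then-commit example of Guo et al. [2022] therefore has the critical exponent.

We next ask whether the confidence requirement can be weakened. A demonstrator could leave one randomly chosen direction unexplored. If it has $T^{\Omega(d)}$ directions to choose from, it is very unlikely to make a harmful choice for any fixed parameter.

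**Theorem 3.** *Let $\beta\in(0,1/4)$ and $d\ge5$, and let $T$ be sufficiently large in terms of $\beta$ and $d$. Put*

$$\varepsilon=T^{-1/2+\beta},\qquad J=\frac{\beta d\log T}{200}.$$

*There is an action set such that, for every inverse estimator $\tilde\theta$, some $(\varepsilon,J)$-reliable demonstrator of order 2 and some unit vector $\theta$ satisfy*

$$\mathbb P_\theta\big(\operatorname{err}(\tilde\theta,\theta)\ge1/3\big)\ge1/6.$$

*Here $\theta$ satisfies Assumption 2 with $\omega=2$, $\gamma=0$ and $r=\mu^*=1/6$.*

With the same $\varepsilon$ and $J=8d\log(5T)$, Theorem 1 gives error $\mathcal O(T^{\beta-1/4})$. So the transition from impossibility to consistency occurs at $J\asymp d\log T$. For $d\ge100/\beta$, the demonstrators in Theorem 3 also have expected regret $\mathcal O(T^{1/2+\beta})$. An expected-regret bound therefore cannot replace reliability in Theorem 1.

**Remark 1.** Even observing the rewards does not give the rate $T^{-1/2}$ when $\omega=2$. On the unit disc, take $\theta_\pm=(\cos\phi,\pm\sin\phi)$. Under $\theta_+$ we have $\|A_t-\theta_+\|^2\le2\Delta_t$, so

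$$\mathrm{KL}(\mathbb P_{\theta_+},\mathbb P_{\theta_-})=2\sin^2\phi\;\mathbb E\sum_tA_{t,2}^2\le4T\phi^4+8\phi^2\,\mathbb E\sum_t\Delta_t.$$

With expected regret $\tilde{\mathcal O}(\sqrt T)$, this is small when $\phi$ is of order $T^{-1/4}$, up to logarithms. Ma et al. [2026] give a sharp form of this tradeoff for confidence intervals.

## 6 Examples

We apply Theorem 1 to three standard demonstrators. Their tunings are given in Appendix B.

**Lemma 6.** *Let the noise be standard Gaussian and $J\ge8d\log(5T)$. LinUCB and Phased Elimination are $(\varepsilon,J)$-reliable of order 2 with $\varepsilon=\mathcal O(\sqrt{dJ\log T/T})$. The same holds for linear Thompson Sampling with $\varepsilon=\mathcal O(\sqrt{J^3/T})$.*

Substituting $J=8d\log(5T)$ into Theorem 1 gives the following bound, which is trivial when $\varepsilon>1$.

**Corollary 1.** *Under Assumption 2 and standard Gaussian noise, with probability at least $1-(5T)^{-d}$,*

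$$\operatorname{err}(\hat\theta,\theta)\le C_r\left[\Big(\frac{(d\log T)^k}{T}\Big)^{\frac{\omega-1}{2\omega}}+\gamma^{1-1/\omega}\right].$$

*Here $C_r$ depends only on $r$, with $k=3$ for LinUCB and Phased Elimination and $k=5$ for linear Thompson Sampling.*

**Remark 2.** For Phased Elimination, the estimator needs neither Assumption 1 nor the confidence requirement, so it also covers the subgaussian setting of Guha et al. Suppose phase $l$ uses the counts $\lceil dJ_04^l\pi_l(a)\rceil$ with $J_0\ge d$, and let $L$ be the last completed phase.

On the usual event that each phase estimates every active reward within $2^{-l}$, Appendix B.2 shows that all optimal arms survive and that $\sum_t\Delta_t^2=\mathcal O(dJ_0L)$. Since $a^*$ is a convex combination of optimal arms, inequality (2) there and Lemma 3 give

$$D^2\le4^{-L}\|u\|_{V_T}^2/J_0=\mathcal O(dL4^{-L})=\mathcal O(d^2J_0\log T/T).$$

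Lemma 5 then yields the same exponent as Corollary 1.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *AISTATS*, 2017.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

D. Banerjee, A. Ghosh, S. Ray Chowdhury, and A. Gopalan. Exploration in linear bandits with rich action sets and its implications for inference. arXiv:2207.11597, 2022.

D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, 7, 1963.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. Inverse reinforcement learning for phased elimination of linear stochastic bandits. Preprint.

E. Guha, J. James, K. Acharya, V. Muthukumar, and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. *UAI*, PMLR 244:1491–1512, 2024.

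W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar, and A. Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*, PMLR 151:6357–6386, 2022.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10, 1964.

A. Keshavarz, Y. Wang, and S. Boyd. Imputing a convex objective function. *IEEE International Symposium on Intelligent Control*, 2011.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

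W. Ma, T. T. Cai, and Y. Wei. Optimal regret–inference tradeoffs in bandits: A geometric characterization. arXiv:2612.06557, 2026.

A. Ng and S. Russell. Algorithms for inverse reinforcement learning. *ICML*, 2000.

M. Petriconi, N. Menet, and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.

## A Notation Help

| Symbol | Meaning |
|---|---|
| $\mathbb A$, $K$ | Action set and its convex hull |
| $\theta$, $\mu^*$, $a^*$ | True parameter, optimal reward, and the optimal point in Assumption 2 |
| $\Delta_w(a)$, $\Delta_t$ | Gap of $a$ under $w$, and gap of $A_t$ under $\theta$ |
| $\rho_t(w)$ | Normalized regret of order $p$ up to time $t$ |
| $\varepsilon$, $e^{-J}$ | Regret level and failure probability of the demonstrator |
| $r,\omega,\gamma$ | Smoothness scale, smoothness exponent, and discretization term |
| $u,s,D$ | Truncated error vector, its norm, and its error at $a^*$ |

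Since actions have norm at most one, $\Delta_w(a)$ is 2-Lipschitz in $w$ and is at most 4 when $\|w\|\le2$. By Minkowski's inequality, $\rho_t(w)$ is also 2-Lipschitz in $w$. It is nondecreasing in $t$, and it is at most the sum of the contributions of the parts in any partition of the rounds. We often use $x^{1/p}\le\sqrt x$ for $x\in[0,1]$.

## B Technical Lemmas

### B.1 A Gaussian Tail Bound

For fixed actions with design matrix $V$ and standard Gaussian noise, let $\hat w$ be any least-squares solution. Then $\|\hat w-w\|_V^2$ is the squared norm of the projection of the noise onto a subspace of dimension $k\le d$. Since $\mathbb E e^{\chi_k^2/4}=2^{k/2}$, for $J\ge8d\log(5T)$ we have

$$\mathbb P(\chi_k^2>9J)\le2^{d/2}e^{-9J/4}\le e^{-2J}/T.\tag{1}$$

### B.2 Proof of Lemma 6

These are the standard analyses, written for squared gaps. Fix $\|w\|\le2$.

Let $W_t=I+V_{t-1}$, let $\hat w_t$ be the ridge estimate with unit penalty before round $t$, and put $\sigma_t=\|A_t\|_{W_t^{-1}}\le1$. We use Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. [2011]. The first gives, with probability at least $1-e^{-2J}$ and for all $t\le T$,

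$$\|\hat w_t-w\|_{W_t}\le2+\sqrt{4J+d\log(1+T)}\le B:=3\sqrt J.$$

The second gives $\sum_t\sigma_t^2\le2d\log(1+T)$ for every action sequence.

**LinUCB.** This algorithm maximizes $\langle\hat w_t,a\rangle+B\|a\|_{W_t^{-1}}$. On the confidence event, $\Delta_w(A_t)\le2B\sigma_t$. Hence $\sum_t\Delta_w(A_t)^2\le72dJ\log(1+T)$ with probability at least $1-e^{-2J}$.

**Phased Elimination.** By the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1], the active set in phase $l$ has a G-optimal design $\pi_l$ with at most $d(d+1)/2$ support points, and

$$\langle v,a\rangle^2\le d\sum_b\pi_l(b)\langle v,b\rangle^2\quad\text{for all }v\text{ and all active }a.\tag{2}$$

The phase plays each $b$ exactly $\lceil9dJ4^l\pi_l(b)\rceil$ times. It then removes the arms whose least-squares estimated gap exceeds $2\cdot2^{-l}$.

By (1), (2) and a union bound, with probability at least $1-e^{-2J}$ every completed phase estimates all active rewards within $2^{-l}$. On this event optimal arms survive, and the arms played in phase $l$ have gap at most $8\cdot2^{-l}$. Each of the $\mathcal O(\log T)$ phases therefore contributes $\mathcal O(dJ)$ to the sum of squared gaps.

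**Linear Thompson Sampling.** We follow Agrawal and Goyal [2013] and Abeille and Lazaric [2017]. The algorithm is greedy for $\tilde w_t=\hat w_t+BW_t^{-1/2}g_t$, where $g_t\sim N(0,I)$. By (1), all $\|g_t\|\le B$ with probability at least $1-e^{-2J}$. We work on this event and the confidence event.

Given the past, let $(g',\tilde w',A',\sigma')$ be an independent copy of round $t$. With probability at least $\mathbb P(N(0,1)\ge1)-e^{-2J}\ge1/7$, we have $\|g'\|\le B$ and $\tilde w'$ assigns a fixed optimal arm at least its true reward. In that case

$$\Delta_w(A_t)\le\langle\tilde w'-\tilde w_t,A'\rangle+\langle\tilde w_t-w,A_t\rangle\le2B^2(\sigma'+\sigma_t).$$

Squaring and averaging over such copies gives $\Delta_w(A_t)^2\le8B^4(7\,\mathbb E_t\sigma_t^2+\sigma_t^2)$, where $\mathbb E_t$ conditions on the past.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\frac12\mathbb E_i\sigma_i^2-\sigma_i^2)$ is a supermartingale. Thus $\sum_t\mathbb E_t\sigma_t^2\le2\sum_t\sigma_t^2+4J$ with probability at least $1-e^{-2J}$. Altogether, $\sum_t\Delta_w(A_t)^2=\mathcal O(J^3)$ except with probability $3e^{-2J}\le e^{-J}$. ∎

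## C Reliable Demonstrator Properties

### C.1 Proof of Lemma 1

First fix $\|w\|\le2$ and put $v=w-\theta$. Let $\tau$ be the first time at which $\rho_t(w)>\varepsilon$, and define

$$E_w=\{\tau\le T,\ \|v\|_{V_\tau}^2\le J/2\}.$$

The likelihood ratios of $\mathbb P_{\theta\pm v}$ with respect to $\mathbb P_\theta$ up to time $t$ are

$$L_t^\pm=\prod_{i\le t}\frac{f(\eta_i\mp\langle v,A_i\rangle)}{f(\eta_i)}.$$

Assumption 1 gives $L_t^+L_t^-\ge\exp(-\|v\|_{V_t}^2)$. The event $E_w$ is determined at the stopping time $\tau$. By Cauchy–Schwarz and reliability under $w$,

$$e^{-J/4}\,\mathbb P_\theta(E_w)\le\mathbb E_\theta\Big[\mathbf 1_{E_w}\sqrt{L_\tau^+L_\tau^-}\Big]\le\sqrt{\mathbb P_w(E_w)\,\mathbb P_{\theta-v}(E_w)}\le e^{-J/2}.$$

Hence $\mathbb P_\theta(E_w)\le e^{-J/4}$.

The ball of radius 2 contains a $1/T$-net with at most $(5T)^d$ points. With probability at least $1-(5T)^de^{-J/4}\ge1-e^{-J/8}$, no event $E_{w'}$ occurs for $w'$ in this net.

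On that event, suppose $\|w\|\le2$ and $\|w-\theta\|_{V_t}^2\le J/4$. Choose $w'$ in the net within $1/T$ of $w$. Since $J\ge24$,

$$\|w'-\theta\|_{V_t}\le\sqrt J/2+1\le\sqrt{J/2}.$$

If $\rho_t(w')>\varepsilon$, then the corresponding $\tau$ is at most $t$ and $E_{w'}$ occurs, because $V_\tau\preceq V_t$. Therefore $\rho_t(w')\le\varepsilon$, and so $\rho_t(w)\le\varepsilon+2/T$. ∎

### C.2 Proof of Lemma 2

Let $V_i$ denote the design matrices of the given sequence. The demonstrator follows the slowed sequence. After the $i$th group of 144 plays, it computes a least-squares estimate $\hat w_i$ from all rewards so far. It continues if

$$\|\hat w_i-\theta\|_{144V_i}\le3\sqrt J\quad\text{for some }\theta\in\Theta_0.$$

Otherwise it runs a fresh copy of LinUCB, tuned as in Appendix B.2, for the remaining rounds.

Fix $w$, and couple this run with one that uses the same noise and never switches. By (1), with probability at least $1-e^{-2J}$, the latter run satisfies $\|\hat w_i-w\|_{144V_i}\le3\sqrt J$ for all $i$. If $w\in\Theta_0$, every test passes on this event. This proves the first claim.

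For the second claim, work on the same event and let $i$ be the last test passed, with $i=0$ if there is none. By the triangle inequality, some $\theta\in\Theta_0$ satisfies

$$\|w-\theta\|_{V_i}^2\le36J/144=J/4.$$

By safety, the first $144i$ rounds contribute at most $144^{1/p}\varepsilon\le144\varepsilon$ to $\rho_T(w)$. The next group contributes at most $4(144/T)^{1/p}\le576/\sqrt T$.

Except with probability $e^{-2J}$, LinUCB contributes at most $\sqrt{72dJ\log(1+T)/T}$. This follows from Appendix B.2 and the power-mean inequality. Adding the three contributions and using $2e^{-2J}\le e^{-J}$ completes the proof. ∎

## D Inverse Estimator Properties

### D.1 Proof of Lemma 3

Put $u_0=\hat\theta-\theta$. The residual of $\hat\theta$ at round $t$ is $\Delta_t-\langle u_0,A_t\rangle$. Since $\theta$ is feasible, the derivative of the objective at $\hat\theta$ in the direction $-u_0$ is nonnegative. This gives

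$$\|u_0\|_{V_T}^2\le\sum_t\Delta_t\langle u_0,A_t\rangle.$$

The inequality is preserved when $u_0$ is multiplied by a number in $(0,1]$, so it holds for $u$.

Feasibility of $\theta+u$ gives $\langle u,A_t\rangle\le\Delta_t$, and also $\langle u,A_t\rangle\le s$. Each summand is therefore at most $\Delta_t\min\{\Delta_t,s\}\le\Delta_t^ps^{2-p}$. ∎

### D.2 Proof of Lemma 4

We may assume $s>0$. Safety against $w=\theta$ gives $\sum_t\Delta_t^p\le4T\varepsilon^p$. By Lemma 3, $\|u\|_{V_T}^2\le4T\varepsilon^ps^{2-p}$. Set

$$\lambda=\frac14\sqrt{\frac J{T\varepsilon^p}}\;s^{p/2-1},\qquad w=\theta-\lambda u.$$

Then $\|w-\theta\|_{V_T}^2\le J/4$. Since $T\varepsilon^p\ge T\varepsilon^2\ge J$ and $s\le1$, we also have $\lambda s\le1$, so $\|w\|\le2$. Safety against $w$ gives $\rho_T(w)\le2\varepsilon$.

Let $\bar a=\frac1T\sum_tA_t$. By Cauchy–Schwarz,

$$\lambda|\langle u,\bar a\rangle|\le\lambda\|u\|_{V_T}/\sqrt T\le\tfrac12\sqrt{J/T}\le\varepsilon/2.$$

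By Jensen's inequality, $\rho_T(w)$ is at least the mean gap under $w$. As $a^*\in K$,

$$2\varepsilon\ge\langle w,a^*-\bar a\rangle=\langle\theta,a^*-\bar a\rangle+\lambda D+\lambda\langle u,\bar a\rangle\ge\lambda D-\varepsilon/2.$$

Thus $D\le5\varepsilon/(2\lambda)$, which is the claim. ∎

### D.3 Proof of Lemma 5

Put $x=D+\gamma$. If $x\ge1$, the claim follows from $s\le1$. Assume $x<1$, and write $u=u_\perp+\kappa\theta$ with $u_\perp\perp\theta$.

For $h\in(0,1]$, choose $z\perp\theta$ of length $rh$ with $\langle u,z\rangle=rh\|u_\perp\|$. Assumption 2 and feasibility of $\theta+u$ give

$$\mu^*-D+rh\|u_\perp\|=\langle\theta+u,a^*+z\rangle\le\mu^*(1+\gamma+h^\omega).$$

Since $\mu^*\le1$, we get $rh\|u_\perp\|\le x+h^\omega$. Take $h=x^{1/\omega}$, or let $h\downarrow0$ if $x=0$. This yields $\|u_\perp\|\le2x^{1-1/\omega}/r$.

Next, $-D=\langle u_\perp,a^*\rangle+\kappa\mu^*$ gives $|\kappa|\le(D+\|u_\perp\|)/r$. Therefore

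$$s\le\|u_\perp\|+|\kappa|\le(2\|u_\perp\|+D)/r\le5r^{-2}x^{1-1/\omega}.\qquad∎$$

### D.4 Proof of Theorem 1

Since $2/T\le\varepsilon$, Lemma 1 shows that the sequence is $2\varepsilon$-safe for $\theta$ with the stated probability. Work on this event. Put $\Psi=T\varepsilon^{p+2}/J$ and $q=1-1/\omega$.

If $D\le\gamma$, Lemma 5 gives $s\le10r^{-2}\gamma^q$. Otherwise $s>0$, and Lemmas 4 and 5 give

$$s\le5r^{-2}(2D)^q\le100r^{-2}\,\Psi^{q/2}s^{q(1-p/2)}.$$

The number $1-q(1-p/2)$ lies in $[1/2,1]$, and

$$\frac{q/2}{1-q(1-p/2)}=\alpha.$$

Hence $s\le10^4r^{-4}\Psi^\alpha$. In both cases the theorem follows from $\operatorname{err}(\hat\theta,\theta)\le s/r$, which holds because $\|\theta\|\ge\mu^*\ge r$. ∎

## E Proof of Theorem 2

We build a shallow roof with two faces that meet at a ridge. Each face is optimal for one of the two parameters, and one explore-then-commit sequence is safe for both.

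**Parameters.** Take $C=36C_1$ and $\varepsilon_0=\varepsilon/C$. Then $\sqrt{dJ\log T/T}\le\varepsilon_0\le1/36$. In this appendix, $s$ denotes the separation of the two parameters. Define

$$s_1=(T\varepsilon_0^{p+2}/J)^\alpha,\qquad s_2=\gamma^{1-1/\omega},\qquad s=\min\{1/4,\max\{s_1,s_2\}\}.$$

Let $\ell=s^{1/(\omega-1)}$ if $s_1\ge s_2$, and let $\ell=0$ otherwise. Since $T\varepsilon_0^2\ge J$ and $p\alpha\le1$, we have $s\ge\varepsilon_0$.

Put $n_0=T(\varepsilon_0/s)^p$. Then

$$n_0\ge dJ/s^2,\qquad \ell^2J/n_0\le\varepsilon_0^2.\tag{3}$$

The first inequality uses $n_0\ge T\varepsilon_0^2/s^2$. When $\ell>0$, the second follows from $s\le s_1$ and $1/\alpha=p+2/(\omega-1)$.

**The instance.** Let $g(x)=s|x|+s(|x|-\ell)_+$, and define

$$G=\{(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}:\ |x|\le1,\ -1\le y\le1-g(x),\ \|z\|\le1\}.$$

Take $\mathbb A=G/2$ and $\theta_\pm=(\pm s,1,0)/2$. The set $\mathbb A$ is convex, lies in the unit ball, and has the origin in its interior. Both parameters have $\mu^*=1/4$, and $\|\theta_+-\theta_-\|=s$.

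**Checking Assumption 2.** By symmetry, it suffices to consider $\theta_+$. Take $a^*=(\ell/2,1-s\ell/2,0)/2$. For $\zeta\perp\theta_+$ with $\|\zeta\|\le1/6$, write

$$2(a^*+\zeta)=(x,1-sx,z).$$

Then $|x-\ell/2|\le2\|\zeta\|$, $|x|\le1$ and $\|z\|\le1$.

Put $e=g(x)-sx\ge0$. Convexity and $g(0)=0$ give $(1+e)g(x/(1+e))\le g(x)$. It follows that $(x,1-sx,z)\in(1+e)G$. The function $g(x)-sx$ is $3s$-Lipschitz and vanishes on $[0,\ell]$, so $e\le6s\|\zeta\|$. There are two cases.

- If $\ell>0$, then $e=0$ unless $4\|\zeta\|>\ell$. In that event $s=\ell^{\omega-1}\le(6\|\zeta\|)^{\omega-1}$, so $e\le(6\|\zeta\|)^\omega$.
- If $\ell=0$, then $s\le s_2$. Young's inequality gives $e\le s^{\omega/(\omega-1)}+(6\|\zeta\|)^\omega\le\gamma+(6\|\zeta\|)^\omega$.

So Assumption 2 holds with $r=1/6$.

**The sequence.** A *block at $x_0$* lists the actions $(\pm x_0,1-g(x_0),\pm e_j)/2$, over all signs and all standard basis vectors $e_j$ of $\mathbb R^{d-2}$, with multiplicity. For $d=2$, omit the last coordinate. The block length $m$ is at most $4d$.

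Let $n$ be the least multiple of $m$ that is at least $2n_0$. By (3), $n\le3n_0$. Play blocks at $x_0=1$ for $n$ rounds and blocks at $x_0=0$ afterwards, stopping at time $T$.

**Safety.** Let $t>0$ be a multiple of $m$, and put $n'=\min\{t,n\}$. By sign symmetry $V_t$ is diagonal. Since $1-g(1)\ge1/2$,

$$4V_t\succeq\operatorname{diag}(n',\,t/4,\,t/d,\dots,t/d).$$

Write $w=(s+v_1,1+v_2,v_3)/2$, and suppose $\|w\|\le2$ and $\|w-\theta_+\|_{V_t}^2\le J/4$. Then

$$|v_1|\le2\sqrt{J/n'},\qquad|v_2|\le4\sqrt{J/t},\qquad\|v_3\|\le2\sqrt{dJ/t}.$$

We bound the gaps on $G$ under $2w$, which are four times the actual gaps. The components $v_2$ and $v_3$ change any gap by at most $2|v_2|+2\|v_3\|\le12\sqrt{dJ/t}$.

Under $(s+v_1,1,0)$, an action with $x_0=1$ has gap at most $3s+2|v_1|$. If $t>n$, then (3) gives $|v_1|\le2s/\sqrt{2d}\le s$. An action with $x_0=0$ then has gap

$$\max_{|x|\le1}\{(s+v_1)x-g(x)\}\le\max_{|x|\le1}\{|v_1||x|-s(|x|-\ell)_+\}\le\ell|v_1|.$$

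Minkowski's inequality and (3) now give

$$\begin{aligned}\rho_t(w)&\le12\Big(\frac tT\Big)^{1/p}\sqrt{\frac{dJ}t}+\Big(\frac{n'}T\Big)^{1/p}\Big(3s+4\sqrt{\frac J{n'}}\Big)+2\ell\sqrt{\frac Jn}\\&\le(12+9+4+2)\,\varepsilon_0.\end{aligned}$$

For general $t$, the condition on $w$ also holds at the end of the last complete block. The unfinished block adds at most $4\sqrt{4d/T}\le8\varepsilon_0$. Thus the sequence is $35\varepsilon_0$-safe for $\theta_+$. The same calculation, reflected in $x$, applies to $\theta_-$.

**Conclusion.** Apply Lemma 2 with $\Theta_0=\{\theta_+,\theta_-\}$. The resulting demonstrator is $(\varepsilon,J)$-reliable, because $36C_1\varepsilon_0=\varepsilon$. Under either parameter it plays the same fixed sequence with probability at least $1-e^{-J}$.

On that input, the two events $\|\tilde\theta-\theta_\pm\|<s/2$ are disjoint. So for one of the parameters, $\operatorname{err}\ge s/2$ with probability at least $(1-e^{-J})/2\ge1/3$. Finally, $\alpha\le1$ gives $s_1\ge C^{-4}(T\varepsilon^{p+2}/J)^\alpha$, and the stated bound follows. ∎

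## F Proof of Theorem 3

We construct many parameters such that every two share a face of codimension two. The construction combines the neighborliness of the trigonometric moment curve [Gale, 1963] with the use of Reed–Solomon codes by Kautz and Singleton [1964].

**The instance.** Let $n=\lfloor d/5\rfloor\ge d/9$. Choose a prime $m\in[T^{\beta/10},2T^{\beta/10}]$. For large $T$, we have $m\ge\max\{n,3\}$.

Let $\mathcal C\subseteq\mathbb F_m^n$ consist of the evaluations, at $n$ distinct points, of all polynomials of degree less than $n/2$. Then

$$N=|\mathcal C|\ge m^{n/2}\ge T^{\beta d/180}.$$

Distinct words agree in fewer than $n/2$ positions. Each coordinate of a uniformly random word is uniform on $\mathbb F_m$.

Identify the symbol $k$ with the angle $2\pi k/m$, and define the unit vectors

$$\varphi(x)=\tfrac1{\sqrt3}(1,\cos x,\sin x,\cos2x,\sin2x),\qquad\theta_c=\tfrac1{\sqrt n}(\varphi(c_1),\dots,\varphi(c_n)).$$

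Pad $\theta_c$ with zeros to dimension $d$, and let

$$\mathbb A=\{a:\ \|a\|\le1,\ \langle\theta_c,a\rangle\le1/6\text{ for all }c\in\mathcal C\}.$$

This set contains the centered ball of radius $1/6$. Hence $a^*=\theta_c/6$ is optimal for $\theta_c$. For $z\perp\theta_c$ we have $6\|a^*+z\|\le1+(6\|z\|)^2$, so Assumption 2 holds with the stated constants.

**Common optimal actions.** Fix an unordered pair $\{c,c'\}$ of distinct words. For each $i$, let

$$F_i(x)=\sin^2\frac{x-c_i}2\,\sin^2\frac{x-c_i'}2.$$

The function $1-F_i$ is a trigonometric polynomial of degree two with values in $[0,1]$. By Parseval's identity, it equals $\langle\varphi(x),y_i\rangle$ for some $y_i$ with $\|y_i\|\le\sqrt6$.

Put $b=(y_1,\dots,y_n)/(6\sqrt n)$, padded with zeros, and $\phi=1/(nm^4)\le1/16$. Then

$$\|b\|\le\tfrac12,\qquad\langle\theta_c,b\rangle=\langle\theta_{c'},b\rangle=\tfrac16.$$

Any third word $c''$ differs from both $c$ and $c'$ in some position $i$. There, $F_i(c_i'')\ge\sin^4(\pi/m)\ge16/m^4$. Consequently

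$$\langle\theta_{c''},b\rangle\le\tfrac16-\tfrac83\phi.\tag{4}$$

The vectors $\theta_c$ and $\theta_{c'}$ are distinct and have the same positive first coordinate, so they are linearly independent. Fix an orthonormal basis $z_1,\dots,z_{d-2}$ of their orthogonal complement. By (4), all the points $b\pm\phi z_j$ belong to $\mathbb A$, and they are optimal for both parameters.

The *sequence of the pair* cycles through these points in a fixed order. At the end of each cycle $V_t=tM$, where

$$M=bb^\top+\frac{\phi^2}{d-2}P$$

and $P$ is the projection onto the span of the $z_j$.

**Only one direction is unexplored.** Let $\Pi_{c'}$ be the projection onto $(\theta_c-\theta_{c'})^\perp$. This hyperplane contains $b$. It is the orthogonal sum of the range of $P$ and the line through the unit vector $e$ along $\theta_c+\theta_{c'}$. Moreover, $\langle b,e\rangle\ge1/6$.

For every $v$, we therefore have $\|Pv\|\le\sqrt d\,\|v\|_M/\phi$ and

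$$\tfrac16|\langle v,e\rangle|\le|\langle v,b\rangle|+\|Pv\|\le2\sqrt d\,\|v\|_M/\phi.$$

Together these give

$$\|\Pi_{c'}v\|\le13\sqrt d\,\|v\|_M/\phi.\tag{5}$$

**At most one partner is harmful.** Fix $c$ and $v\ne0$. Call $c'\neq c$ *harmful* if $\|\Pi_{c'}v\|<\phi\|v\|$. Suppose that two distinct words $c'$ and $c''$ are harmful, and normalize $\|v\|=1$.

Write $v=\lambda(\theta_c-\theta_{c''})+v'$ with $\|v'\|<\phi$. Then $|\lambda|\ge(1-\phi)/2\ge15/32$. For the vector $b$ of the pair $\{c,c'\}$, inequality (4) gives

$$|\langle v,b\rangle|\ge\tfrac{15}{32}\cdot\tfrac83\phi-\tfrac12\phi=\tfrac34\phi.$$

But $|\langle v,b\rangle|=|\langle\Pi_{c'}v,b\rangle|<\phi/2$, which is a contradiction.

**The demonstrators.** Put $J_0=8d\log(5T)$. The demonstrator $\mathcal D_c$ draws $c'\ne c$ uniformly. It then runs the algorithm of Lemma 2 with the sequence of $\{c,c'\}$, the set $\Theta_0=\{\theta_c\}$, and $J_0$ in place of $J$.

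Fix $\|w\|\le2$ and put $v=w-\theta_c$. If $v=0$, the sequence has zero regret under $w$. Otherwise, $c'$ is harmful with probability at most $1/(N-1)$.

Suppose $c'$ is not harmful and $\|v\|_{V_t}^2\le J_0/4$ at the end of a cycle. By (5),

$$2\|v\|\le13\phi^{-2}\sqrt{dJ_0/t}.$$

Every action in the sequence has gap at most $2\|v\|$ under $w$. Allowing for an unfinished cycle, the sequence is therefore safe for $\theta_c$ against $w$, with $p=2$, at level

$$13\phi^{-2}\sqrt{dJ_0/T}+4\sqrt{2d/T}.$$

We have $\phi^{-2}\le256n^2T^{4\beta/5}$. For large $T$, Lemma 2 thus gives, uniformly in $w$,

$$\mathbb P_w\big(\rho_T(w)>T^{-1/2+\beta}\big)\le\frac1{N-1}+e^{-J_0}\le T^{-\beta d/200}.$$

So every $\mathcal D_c$ is $(\varepsilon,J)$-reliable of order 2.

**Conclusion.** For two independent uniform words, uniformity of the coordinates gives $\mathbb E\|\theta_c-\theta_{c'}\|^2=4/3$. Conditioning on $c\ne c'$ only increases this mean. The squared distance never exceeds $8/3$, so a uniform pair of distinct words satisfies

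$$\mathbb P\big(\|\theta_c-\theta_{c'}\|\ge2/3\big)\ge\frac{4/3-4/9}{8/3-4/9}=\frac25.$$

Draw $c$ uniformly and run $\mathcal D_c$ under $\theta_c$. Given the unordered pair $\{c,c'\}$, each member is equally likely to be the true word. In either case, with probability at least $1-e^{-J_0}$, the demonstration is the slowed sequence of that pair.

Every estimator therefore has error at least $1/3$ with probability at least $\frac25\cdot\frac12(1-e^{-J_0})\ge\frac16$. This probability is an average over $c$, so the bound holds for some $c\in\mathcal C$. ∎
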